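\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ld}{\lambda_{\rm decay}}
\newcommand{\CIR}{\mathrm{CIR}}

\begin{document}

\title{A Sharp Trade-off Between Capture and Long-time Decay\\ in Linear Synaptic Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the long-time decay rate of a synaptic channel can be raised without losing the signal. The receptors are non-saturating and share one unbinding rate $k_B$, whereas the shape of the cleft and the placement of receptors, enzymes and glial cells are arbitrary. We first derive a closed-form upper bound on the probability that a released molecule ever binds, given the decay rate. The cleft enters through two numbers only: a clearance time, and the contrast $\Theta$ of the receptor-free exposure across the post-synapse. We then construct graded receptor layouts that approach the bound in cylindrical clefts with weak clearance, and in thin, fast-diffusion clefts with any level of glial uptake. As a consequence, the impulse response can peak at $1-\epsilon$ and still decay at the rate $(1-\epsilon)k_B$. The least contrast that permits this satisfies $\ln\Theta\sim(4/\epsilon)\ln(1/\epsilon)$ as $\epsilon\to0$.
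\end{abstract}

\begin{IEEEkeywords}
Molecular communications, synaptic channel, decay rate, rebinding, receptor layout
\end{IEEEkeywords}

\section{Introduction}
In molecular communications, the molecules that carry one symbol linger in the channel and disturb the next \cite{farsad}. The duration of this interference is commonly measured by the slowest decay rate $\ld$ of the channel impulse response (CIR). Removing molecules faster raises $\ld$, but it also weakens the received signal \cite{heren}.

In a synapse, the receptors cause a second conflict. A membrane that captures incoming neurotransmitters efficiently also recaptures those it has just released, and this prolongs the tail. Lotter \emph{et al.} \cite{lotter} bounded $\ld$ from above for a cuboid cleft. Oncu \emph{et al.} \cite{oncu} included degradation, approximated $\ld$ in closed form for a cylinder surrounded by glial cells, and proposed using this rate to study design questions. Both works assume homogeneous membranes. They leave open how much faster a synapse could be at the same signal strength.

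The closest earlier answer is the rule of Shoup and Szabo \cite{shoup}, which builds on \cite{berg}. On a uniformly reactive sphere, rebinding lowers the unbinding rate from $k_B$ to $k_B(1-p)$, where $p$ is the capture probability at the surface. This suggests the speed limit
\begin{equation}\label{eq:rule}
p+\ld/k_B\le 1 .
\end{equation}
Rebinding to clustered receptors has been studied by mean-field theory and simulation \cite{gopal}. Recent work optimizes the placement of irreversible traps \cite{greb}, or poses that problem \cite{lindsay}, and there rebinding plays no role. We are not aware of an earlier sharp trade-off for inhomogeneous reversible receptors.

In this letter, we find this trade-off for linear kinetics with a single unbinding rate. Our contributions are as follows:
\begin{itemize}
\item We bound the capture probability, and hence the peak of the CIR, in terms of $\ld$. The bound holds for every cleft, release distribution and receptor layout of finite contrast (Theorem~\ref{th:bound}). It yields \eqref{eq:rule} when the contrast is $1$.
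\item We show that, in the cylinder of \cite{oncu}, the bound is the asymptotically exact optimum over receptor layouts in the limit of weak clearance, for any mixture of degradation, re-uptake and glial uptake (Theorem~\ref{th:cyl}).
\item We find the supremum of the CIR peak at a given decay rate and a given contrast $\Theta>1$ (Theorem~\ref{th:peak}). For large contrast, both terms on the left of \eqref{eq:rule} can approach $1$ together (Corollary~\ref{cor}).
\end{itemize}

Our derivation borrows two known devices. Functions of a Green's function serve as test functions, as in the theory of optimal Hardy weights \cite{dfp}, and the survival probability is treated through its logarithm, in the spirit of \cite{dv}.

\section{System Model}
We keep the processes of \cite{oncu}, but let the geometry and the rates vary. Molecules move independently, and all rates are bounded, measurable and nonnegative.

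\emph{(I) Diffusion:} The cleft is a bounded, connected Lipschitz domain $\Omega\subset\mathbb R^3$ with diffusion coefficient $D$. The release position has any probability distribution $\rho$ on $\overline\Omega$, for example a point mass.

\emph{(II) Clearance:} Free molecules degrade at the rate $k_D(\mathbf x)$ and are taken up at the boundary with coefficient $k_U(\mathbf x)$, which covers both the pre-synapse and the glial cells. We write $\diff\K=k_D\diff V+k_U\diff S$ and assume $Q:=\K(\overline\Omega)>0$.

\emph{(III) Binding:} The receptor layout is a coefficient $k_F(\mathbf x)$ that vanishes outside a set $\Gamma\subset\partial\Omega$. We write $\diff\nu=k_F\diff S$ and assume $\nu\neq0$.

\emph{(IV) Unbinding:} A bound molecule is released in place at the constant rate $k_B>0$.

The densities $P$ and $B$ of free and bound molecules then obey
\begin{equation}
\partial_tP=D\nabla^2P-k_DP\ \text{ in }\Omega,\qquad
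-D\partial_nP-k_UP=\partial_tB=k_FP-k_BB\ \text{ on }\partial\Omega,
\end{equation}
with $P=\rho$ and $B=0$ at $t=0$, and $\CIR(t)=\int B\diff S$. We use the form
\[
\E(\phi,\psi)=\int D\nabla\phi\cdot\nabla\psi\diff V+\int\phi\psi\diff\K,\qquad \E(\phi)=\E(\phi,\phi),
\]
which is an equivalent inner product on $H^1(\Omega)$. Three quantities describe the channel.

\emph{Decay rate:} As in \cite{oncu}, $\ld$ is the smallest decay rate of the system. The substitution $B=k_Fw/k_B$ makes the dynamics self-adjoint, so that
\begin{equation}
\ld=\inf_{\phi\in H^1(\Omega),\,w\in L^2(\nu)}\frac{\E(\phi)+\int(\phi-w)^2\diff\nu}{\int\phi^2\diff V+k_B^{-1}\int w^2\diff\nu}.
\end{equation}
The trace inequality gives $\ld>0$. Taking $w=1$ and a small positive constant $\phi$ gives $\ld<k_B$. For a target rate $\lambda\in(0,k_B)$ we always write
\[
s=\sqrt{\lambda/k_B},\qquad \kappa=s^{-2}-1 .
\]
Since $\min_w[(\phi-w)^2-s^2w^2]=-\phi^2/\kappa$, we have $\ld\ge\lambda$ if and only if
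\begin{equation}\label{eq:hardy}
\int\phi^2\diff\nu\le\kappa\Big(\E(\phi)-\lambda\int\phi^2\diff V\Big)\quad\text{for all }\phi\in H^1(\Omega).
\end{equation}

\emph{Capture probability:} A molecule starting at $\mathbf x$ binds at least once with probability $h(\mathbf x)\in[0,1]$, where
\begin{equation}\label{eq:h}
\E(h,\phi)=\int(1-h)\phi\diff\nu\quad\text{for all }\phi\in H^1(\Omega).
\end{equation}
The capture probability is $p=\int h\diff\rho$. Clearly $\CIR(t)\le p$ for all $t$.

\emph{Exposure:} The exposure $g$ is the time integral of $P$ when the receptors are removed. To define it for singular $\rho$, we use \cite[Thm.~3.14(iv)]{nittka}: for $(d_0,d_1)\in L^2(\Omega)\times L^3(\partial\Omega)$, the solution of $\E(u,\phi)=\int d_0\phi\diff V+\int d_1\phi\diff S$ is H\"older continuous on $\overline\Omega$, with norm at most a constant times that of the data. We define $g\ge0$ on $\Omega$ and $\partial\Omega$ by $\int u\diff\rho=\int d_0g\diff V+\int d_1g\diff S$. In particular, $h$ is continuous and
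\begin{equation}\label{eq:p}
p=\int g(1-h)\diff\nu .
\end{equation}
The synapse has \emph{contrast} at most $\Theta$ if
\begin{equation}\label{eq:contrast}
a\le g\le\Theta a\quad\text{a.e. on }\Gamma
\end{equation}
for some $a>0$. The associated \emph{clearance time} is $\tau=a^{-1}\int\min(g,a)^2\diff V$. For a given $\Gamma$, neither number depends on $k_F$ or $k_B$. A well-mixed cleft has $g=1/Q$, $\Theta=1$ and $\tau=|\Omega|/Q$.

\begin{lemma}\label{lem:trunc}
For every $b>0$, the function $g_b=\min(g,b)$ lies in $H^1(\Omega)$ and has trace $\min(g,b)$. It satisfies $\E(g_b,\phi)\ge0$ for $\phi\ge0$, $\E(g_b,1)\le1$ and $\E(g_b)\le b$.
\end{lemma}
\begin{IEEEproof}
If $\rho$ has a bounded density, then $g\in H^1(\Omega)$ and $\E(g,\phi)=\int\phi\diff\rho$. The minimum of the supersolutions $g$ and $b$ is a supersolution. Moreover, $\E(g_b,1)\le\int g\diff\K=1$, and $\E(g_b,b-g_b)\ge0$ gives $\E(g_b)\le b$.

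A general $\rho$ is a weak limit of such distributions. The map $(d_0,d_1)\mapsto u\in C(\overline\Omega)$ is compact, so their exposures converge to $g$ in $L^2(\Omega)\times L^{3/2}(\partial\Omega)$. The truncations are bounded in $H^1(\Omega)$ and therefore converge weakly there. All claims pass to the limit.
\end{IEEEproof}

Taking $\phi=g_a$ in \eqref{eq:hardy} gives $\lambda a\tau<\E(g_a)\le a$. Hence $\lambda\tau<1$ whenever $\lambda\le\ld$.

\section{Analytical Derivation of the Bound}
In this section, we reduce the three-dimensional problem to one on the interval $[1,\Theta]$ of exposure levels. The answer is the following elementary function. For $s\in(0,1)$, $\Theta\ge1$ and $\ell\in(0,1]$, let $c$ be the point of $[1,\Theta]$ nearest to
\begin{subequations}\label{eq:defs}
\begin{equation}
c_*=\frac{s(1-\ell)}{\ell}\sqrt{\frac{\Theta\ell}{\Theta\ell+(1-s^2)(1-\ell)}},
\end{equation}
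and put
\begin{equation}
\ell_c=\frac{c\ell}{1-\ell+c\ell},\quad
\omega=s^2+(1-s^2)\ell_c,\quad
\sigma=\sqrt{1-\frac{1-s^2}{1+\omega(\Theta/c-1)}},\quad
q=\frac{s(s+\sigma)}{2\omega}.
\end{equation}
\end{subequations}
Then $s\le\sigma<1$, and we define
\begin{equation}\label{eq:F}
F(s,\Theta,\ell)=q\exp\Big(-\int_s^\sigma\frac{1-sy}{s(1-y^2)}\diff y\Big)
=q\Big(\frac{1+s}{1+\sigma}\Big)^{\frac{1+s}{2s}}\Big(\frac{1-\sigma}{1-s}\Big)^{\frac{1-s}{2s}}.
\end{equation}
This function is locally Lipschitz. Two special cases are $F(s,1,\ell)=1/(1+\kappa\ell)$ and
\begin{equation}\label{eq:F1}
F(s,\Theta,1)=\frac{s(s+\sigma)}{2}\Big(\frac{1+s}{1+\sigma}\Big)^{1/s}\,\Theta^{-\frac{1-s}{2s}},\qquad \sigma=\sqrt{1-\frac{1-s^2}{\Theta}}.
\end{equation}

\begin{theorem}\label{th:bound}
Consider any synapse of Section II that satisfies \eqref{eq:contrast}, and let $0<\lambda\le\ld$. For every $\ell\in[1-\lambda\tau,1]$,
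\begin{equation}
\sup_t\CIR(t)\le p\le1-F\big(\sqrt{\lambda/k_B},\,\Theta,\,\ell\big).
\end{equation}
\end{theorem}

The next lemma supplies the test functions $m$ and $f$ for this bound. It also supplies the measure $\mu$ from which Section IV builds the matching layouts.

\begin{lemma}\label{lem:1d}
For each $(s,\Theta,\ell)$ there are Lipschitz functions $m,f$ on $[0,\Theta]$ and a measure $\mu\ge0$ on $[1,\Theta]$ with the following properties.
\begin{enumerate}
\item[(a)] $m>0$ on $(0,\Theta]$, $m(\theta)/\theta\to1$ as $\theta\to0$, and $m\le f^2$ on $[1,\Theta]$. The function $f$ is nondecreasing and equals $f(1)\theta$ on $[0,1]$.
\item[(b)] The function $\Lambda=(1-m')^2/(4m)+\kappa f'^2$ is bounded, and $\int_0^\Theta\Lambda\diff\theta-\kappa(1-\ell)f(1)^2=-\ln F$.
\item[(c)] Every $\varphi\in H^1(1,\Theta)$ satisfies $\int\varphi^2\diff\mu\le\kappa\big(\ell\varphi(1)^2+\int_1^\Theta\varphi'^2\diff\theta\big)$. In particular, $\mu$ has mass at most $\kappa$.
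\item[(d)] There is a Lipschitz function $h_1:[1,\Theta]\to[0,1]$ with $h_1(\Theta)=1-F$ such that, for all $\varphi\in H^1(1,\Theta)$,
\begin{equation}\label{eq:h1}
h_1(1)\varphi(1)+\int_1^\Theta h_1'\varphi'\diff\theta=\int(1-h_1)\varphi\diff\mu .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $A=c(s+\sigma)/[\omega(1-\sigma^2)]$ and $y(\theta)=\sigma-(\theta-c)/A$. The definition of $\sigma$ gives $A(\sigma-s)=\Theta-c$, so $y(\Theta)=s$. With $f(1)=\sqrt{qc}/(1-\ell+c\ell)$, define
\[
m=\begin{cases}\theta-(1-q)\theta^2/c,&0\le\theta\le c,\\ As(1-y^2)/2,&c\le\theta\le\Theta,\end{cases}
\qquad
f=\begin{cases}f(1)\theta,&0\le\theta\le1,\\ f(1)(1-\ell+\ell\theta),&1\le\theta\le c,\\ \sqrt m,&c\le\theta\le\Theta.\end{cases}
\]
Both are continuous, with $m(c)=f(c)^2=qc$. On $(c,\Theta)$ we have
\begin{equation}\label{eq:ode}
m'=sy,\qquad m'^2-2mm''=s^2 .
\end{equation}
Finally, let
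\begin{equation}\label{eq:mu}
\mu=\mu_c\delta_c+\frac{1-s^2}{4m^2}\mathbf 1_{(c,\Theta)}\diff\theta+\frac{1-s^2}{2m(\Theta)}\delta_\Theta,\qquad
\mu_c=\frac{1+s\sigma-2q}{2qc}=\kappa\,\frac{2q\ell_c-s\sigma}{2qc}.
\end{equation}
The two expressions for $\mu_c$ agree because $q(1+\kappa\ell_c)=(s+\sigma)/(2s)$.

We claim that $\mu_c$ has the sign of $c-c_*$. Indeed, $2q\ell_c-s\sigma=(s^2/\omega)[\ell_c-s\sigma(1-\ell_c)]$. If $\ell=1$, this is positive and $c_*=0$. Otherwise put $\xi=c\ell/[s(1-\ell)]$ and $Y=\Theta\ell/(1-\ell)$. Then $\ell_c=s\xi/(1+s\xi)$, so $\mu_c$ has the sign of $\xi-\sigma$. Substituting $\omega=s(s+\xi)/(1+s\xi)$ and $\Theta/c=Y/(s\xi)$ into \eqref{eq:defs} gives
\[
\xi^2-\sigma^2=\frac{(s+\xi)\,[\xi^2(Y+1-s^2)-Y]}{(1-s^2)\xi+(s+\xi)Y}.
\]
The square bracket has the sign of $c-c_*$, which proves the claim.

If $c_*\le\Theta$, then $\mu_c\ge0$ and $q\le(1+s\sigma)/2$. If $c_*>\Theta$, then $c=\Theta$, $\sigma=s$, $q=s^2/\omega$, and the two atoms add up to $\mu=(\kappa\ell_c/c)\delta_\Theta$. In both cases $\mu\ge0$ and $0<q<1$.

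(a) Only the inequality $m\le f^2$ on $[1,c]$, for $c>1$, needs an argument. In that case $\mu_c\le0$, so
\[
m'(c-)=2q-1\ge s\sigma\ge2q\ell_c=(f^2)'(c-).
\]
Thus $f^2-m$ is convex on $[1,c]$ and vanishes at $c$ with nonpositive slope, so it is nonnegative.

(b) On $[0,c]$, the first term of $\Lambda$ is bounded and integrates to $q-1-\ln q$. The integral of the second term, less $\kappa(1-\ell)f(1)^2$, is $\kappa q\ell_c$. These sum to $(\sigma-s)/(2s)-\ln q$. The remaining interval contributes
\[
\int_s^\sigma\frac{1-2sy+y^2}{2s(1-y^2)}\diff y=\int_s^\sigma\frac{1-sy}{s(1-y^2)}\diff y-\frac{\sigma-s}{2s}.
\]

(c) By \eqref{eq:ode}, $-\kappa f''/f$ is the density of $\mu$ on $(c,\Theta)$. At $\Theta$, the value of $\kappa f'/f$ is the last coefficient in \eqref{eq:mu}. At $c$, it drops from $\kappa\ell_c/c$ to $\kappa s\sigma/(2qc)$, that is, by $\mu_c$. Here we read $f'(1-)$ as $\ell f(1)$, and the two atoms combine if $c=\Theta$. Integration by parts gives
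\[
\kappa\Big(\ell f(1)\psi(1)+\int_1^\Theta f'\psi'\diff\theta\Big)=\int f\psi\diff\mu .
\]
Now take $\psi=\varphi^2/f$ and use $f'(\varphi^2/f)'\le\varphi'^2$.

(d) Let $\zeta=(1-m')/(2m)\ge0$ and $u=\exp(-\int_0^\theta\zeta)$. Then $u=1-(1-q)\theta/c$ on $[0,c]$, and $u(\Theta)=F$ by \eqref{eq:F}. On $(c,\Theta)$, \eqref{eq:ode} gives $u''/u=\zeta^2-\zeta'=(1-s^2)/(4m^2)$. Also, $\zeta$ drops by $\mu_c$ at $c$, and $\zeta(\Theta)=(1-s^2)/(2m(\Theta))$. For $h_1=1-u$ we have $h_1'(1-)=h_1(1)$, and integration by parts gives \eqref{eq:h1}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bound}]
Let $v=\min(g/a,\Theta)$, so that $v=g/a\in[1,\Theta]$ on $\Gamma$. By Lemma~\ref{lem:trunc}, $\Phi(\phi)=a\E(v,\phi)$ is a positive functional with $\Phi(1)=a\int v\diff\K\le1$. By \eqref{eq:h} and \eqref{eq:p}, $\Phi(h)=p$. Fix $\epsilon\in(0,1)$ and put
\[
h_\epsilon=(1-\epsilon)h,\qquad p_\epsilon=(1-\epsilon)p,\qquad U=-\ln(1-h_\epsilon)\in H^1\cap L^\infty .
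\]
By convexity,
\[
U\ge\Big[-\ln(1-p_\epsilon)-\frac{p_\epsilon}{1-p_\epsilon}\Big]+\frac{h_\epsilon}{1-p_\epsilon}.
\]
The bracket is nonpositive, so applying $\Phi$ gives
\begin{equation}\label{eq:jensen}
-\ln(1-p_\epsilon)\le a\E(v,U).
\end{equation}

In the integrals below, functions of $\theta$ are evaluated at $\theta=v$. By \eqref{eq:h}, $\E(h_\epsilon,\phi)\le\int e^{-U}\phi\diff\nu$ for $\phi\ge0$. We take $\phi=me^U$, and then use $m\le f^2$ on $\Gamma$ together with \eqref{eq:hardy}:
\[
\int D\big(m'\nabla v\cdot\nabla U+m|\nabla U|^2\big)\diff V+\int m(e^U-1)\diff\K
\le\int m\diff\nu\le\kappa\E(f(v))-\kappa\lambda\int f^2\diff V .
\]
Adding the difference of the outer expressions to $\E(v,U)$ gives
\begin{align*}
\E(v,U)+\kappa\lambda\int f^2\diff V\le{}&\int D\big[(1-m')\nabla v\cdot\nabla U-m|\nabla U|^2+\kappa f'^2|\nabla v|^2\big]\diff V\\
&+\int\big[vU-m(e^U-1)+\kappa f^2\big]\diff\K .
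\end{align*}
Both brackets vanish a.e. where $v=0$. Elsewhere we maximize the first over $\nabla U$ and the second over $U$. They are at most $\Lambda|\nabla v|^2$ and $v\Psi(v)$, respectively, where
\[
\Psi(\theta)=\ln\frac{\theta}{m}-1+\frac{m+\kappa f^2}{\theta}.
\]

Next, let $W(\theta)=\int_\theta^\Theta\Lambda\ge0$. The inequality $\E(v,W(v))\ge0$ reads $\int D\Lambda|\nabla v|^2\diff V\le\int vW\diff\K$. Direct differentiation shows that
\[
-(W+\Psi)'=\frac{(1+m'-2m/\theta)^2}{4m}+\kappa\Big(f'-\frac f\theta\Big)^2\ge0 .
\]
Since $\Psi(0+)=0$, it follows that $W+\Psi\le W(0)$. This removes all dependence on where the molecules are cleared:
\[
a\E(v,U)+\kappa\lambda a\int f^2\diff V\le W(0)\,a\int v\diff\K\le W(0).
\]
Finally, $f(v)\ge f(1)\min(v,1)$ gives $\lambda a\int f^2\diff V\ge\lambda\tau f(1)^2\ge(1-\ell)f(1)^2$. By Lemma~\ref{lem:1d}(b) and \eqref{eq:jensen}, $-\ln(1-p_\epsilon)\le-\ln F$. Letting $\epsilon\to0$ completes the proof.
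\end{IEEEproof}

We close this section by recovering two earlier results. For $\Theta=\ell=1$ we have $F=s^2$, and Theorem~\ref{th:bound} becomes \eqref{eq:rule}. Now take a prism of length $L$ with reflecting sides, $k_D=0$, re-uptake coefficient $k_R$ and constant $k_F$. Releasing uniformly on the post-synapse gives $\Theta=1$ and $1-p=k_R/(k_R+k_F+k_Rk_FL/D)$. Hence $\ld\le k_Bk_R/(k_R+k_F+k_Rk_FL/D)$, which implies the reaction-limited bound $k_Bk_R/(k_R+k_F)$ of \cite{lotter}.

\section{Approaching the Bound in a Cylindrical Cleft}
We now return to the channel of \cite{oncu}. The cleft is $\{r<R_S,\ 0<z<L\}$ with $L<R_S$, and the release is at the origin. The degradation rate $k_D$, the re-uptake coefficient $k_R$ at $z=0$ and the glial coefficient $k_G$ at $r=R_S$ are constant. We vary only the receptor layout on the face $z=L$. The relevant parameters are
\begin{equation}
\beta=\frac{Q}{2\pi DL}=\frac{k_GR_S}{D}+\Big(k_D+\frac{k_R}{L}\Big)\frac{R_S^2}{2D},\qquad
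\Theta_0=1+\beta\ln\frac{R_S}{L},\qquad
\tau_0=\frac{|\Omega|}{Q}=\frac{R_S^2}{2D\beta}.
\end{equation}
Weak clearance means $\beta\ll1$. The default values of \cite{oncu} give $\beta\approx0.03$.

\begin{theorem}\label{th:cyl}
For every $M>1$ there are $\beta_0,C>0$ such that the following holds. Suppose that $\beta\le\beta_0$ and $\Theta_0\le M$, and that the target rate $\lambda$ satisfies $1/M\le\kappa\le M$ and $\ell:=1-\lambda\tau_0\ge1/M$. Let $p^*$ be the supremum of $p$ over all layouts on the face $z=L$ with $\ld\ge\lambda$. Then
\begin{equation}
\big|p^*-\big(1-F(s,\Theta_0,\ell)\big)\big|\le C\sqrt\beta .
\end{equation}
Every constant $k_F$ with $\ld\ge\lambda$ has $p\le1-F(s,1,\ell)+C\sqrt\beta$.
\end{theorem}
\begin{IEEEproof}
All constants below depend only on $M$. We take $\Gamma=\{z=L\}$ and $\delta=\sqrt\beta$, and pass between radii and levels through
\[
\vartheta(r)=\min\big(\Theta_0,\ 1+\beta\ln(R_S/r)\big),\qquad \varrho(\theta)=R_Se^{-(\theta-1)/\beta}.
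\]
Note that $\varrho(1)=R_S$ and $\varrho(\Theta_0)=L$.

\emph{(I) Exposure:} We first show that
\begin{equation}\label{eq:g}
\vartheta-C\beta\le Qg\le\vartheta+C\beta+\beta L/|\mathbf x|\quad\text{on }\overline\Omega\setminus\{0\}.
\end{equation}
Both $k_RL/D$ and $k_DL^2/D$ are at most $2\beta$. For $n\ge0$, let $\gamma_n\in[n\pi,n\pi+\pi/2)$ solve $\gamma\tan\gamma=k_RL/D$, let $Z_n\propto\cos(\gamma_n(1-z/L))$ be normalized in $L^2(0,L)$, and put $k_n^2=k_D/D+\gamma_n^2/L^2$. Separation of variables gives
\begin{equation}\label{eq:series}
Qg=\beta\sum_{n\ge0}LZ_n(0)Z_n(z)G_n(r).
\end{equation}
Here $G_n\ge0$ solves $(rG_n')'=k_n^2rG_n$, with $-rG_n'\to1$ as $r\to0$ and $-DG_n'=k_GG_n$ at $R_S$. We have $LZ_n^2\le2$ and $LZ_0(0)Z_0(z)=1+O(\beta)$.

For $n\ge1$ and $r\ge L$, comparison with a reflecting rim gives, in terms of modified Bessel functions,
\begin{equation}\label{eq:Gn}
G_n(r)\le K_0(k_nr)+\frac{K_1(k_nR_S)}{I_1(k_nR_S)}I_0(k_nr)\le Ce^{-n\pi r/L}.
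\end{equation}
For $n=0$, the flux $j(r)=-rG_0'=1-k_0^2\int_0^rG_0r'\diff r'$ is nonincreasing from $1$ to $(k_GR_S/D)G_0(R_S)\ge0$. Hence $0\le G_0(r)-G_0(R_S)\le\ln(R_S/r)$. We also have $k_0^2R_S^2\le2\beta$ and $k_GR_S/D+k_0^2R_S^2/2=\beta(1+O(\beta))$. Evaluating the flux at $R_S$ therefore gives $\beta G_0(R_S)=1+O(\beta)$. It follows that $1-j(r)\le Cr/R_S$, so $\beta G_0=1+\beta\ln(R_S/r)+O(\beta)$. This proves $Qg=\vartheta+O(\beta)$ for $r\ge L$.

In the core $r<L$, we measure lengths in units of $L$ and split $Qg$ into two parts. The first has no source and equals $\Theta_0+O(\beta)$ on $r=1$. By the maximum principle, it lies below $\Theta_0+C\beta$ and above the subsolution $(\Theta_0-C\beta)[1-\beta(1-z)^2-\beta(1-r^2)]$. The second carries the source and vanishes on $r=1$. It lies between $0$ and the supersolution $\beta[1/|\mathbf x|+z^2/2+(1-r^2)/4]$. This proves \eqref{eq:g}.

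In particular, \eqref{eq:contrast} holds with $Qa=1+O(\beta)$ and $\Theta=\Theta_0+O(\beta)$, and $\tau=\tau_0(1+O(\beta))$. Theorem~\ref{th:bound} and the Lipschitz continuity of $F$ give the upper bound on $p^*$.

\emph{(II) Layout:} Take $\mu$ from Lemma~\ref{lem:1d} for $(s,\Theta_0,\ell)$. Let $\Pi_\theta$ be the uniform probability measure on the post-synaptic disc $r<\varrho(\theta)$, and put $\nu_0=Q\int\Pi_\theta\,\mu(\diff\theta)$. Its density is the bounded function
\begin{equation}\label{eq:layout}
k_F^0(r)=Q\int\frac{\mathbf 1\{r<\varrho(\theta)\}}{\pi\varrho(\theta)^2}\,\mu(\diff\theta).
\end{equation}
For $\phi\in H^1(\Omega)$, let $\|\phi\|^2=\E(\phi)/Q$, and let $\hat\phi(\theta)$ be the mean of $\phi$ over the surface $r=\varrho(\theta)$. A change of variables and the Cauchy--Schwarz inequality give, for Lipschitz $\varphi$,
\begin{equation}\label{eq:grad}
\frac1Q\int D\nabla[\varphi(\vartheta)]\cdot\nabla\phi\diff V=\int_1^{\Theta_0}\varphi'\hat\phi'\diff\theta,\qquad
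\int_1^{\Theta_0}\hat\phi'^2\diff\theta\le\frac1Q\int D|\nabla\phi|^2\diff V .
\end{equation}

Let $\Pi$ be the normalized volume of the cylinder $r<\varrho(\theta)$, or the normalized area of one of its three faces. We rescale this cylinder to unit radius and unit length and apply the Poincar\'e and trace inequalities. Since $L\le\varrho(\theta)$, this gives
\begin{equation}\label{eq:poinc}
\int\big(\phi-\hat\phi(\theta)\big)^2\diff\Pi\le\frac CL\int|\nabla\phi|^2\diff V\le C\beta\|\phi\|^2 .
\end{equation}
The measure $\K/Q$ is a convex combination of such measures with $\theta=1$. Therefore $|\hat\phi(1)|\le C\|\phi\|$, and \eqref{eq:grad} extends this to $\sup|\hat\phi|\le C\|\phi\|$. Using \eqref{eq:poinc} again, we obtain
\begin{subequations}\label{eq:red}
\begin{align}
\frac1Q\int\phi\psi\diff\K&=\hat\phi(1)\hat\psi(1)+O(\delta)\|\phi\|\|\psi\|,\label{eq:redK}\\
\frac1Q\int\phi\psi\diff\nu_0&=\int\hat\phi\hat\psi\diff\mu+O(\delta)\|\phi\|\|\psi\|,\label{eq:rednu}\\
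\frac\lambda Q\int\phi^2\diff V&=(1-\ell)\hat\phi(1)^2+O(\delta)\|\phi\|^2.\label{eq:redV}
\end{align}
\end{subequations}

\emph{(III) Decay rate:} Let $\|\phi\|=1$ and $X=(\E(\phi)-\lambda\int\phi^2\diff V)/Q$. By \eqref{eq:grad} and \eqref{eq:red},
\[
\hat\phi(1)^2+\int\hat\phi'^2\diff\theta\le1+C\delta,\qquad X=1-(1-\ell)\hat\phi(1)^2+O(\delta).
\]
Hence $X\ge\ell\hat\phi(1)^2+\int\hat\phi'^2\diff\theta-C\delta$. Also $X\ge\ell-C\delta\ge\ell/2$ for small $\delta$. Lemma~\ref{lem:1d}(c) now gives
\[
\frac1Q\int\phi^2\diff\nu_0\le\kappa X+C\delta\le(1+C_1\delta)\kappa X .
\]
The layout $\nu=\nu_0/(1+C_1\delta)$ thus satisfies \eqref{eq:hardy}, so $\ld\ge\lambda$. It also satisfies \eqref{eq:rednu}.

\emph{(IV) Capture probability:} Let $H=h_1(\vartheta)$, so that $\hat H=h_1$. Taking $\varphi=h_1$ in \eqref{eq:h1} shows that $\|H\|^2\le1+\kappa$. Also $\|\vartheta\|\le C$. By \eqref{eq:h1}, \eqref{eq:grad} and \eqref{eq:red},
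\[
\E(H,\phi)=\int(1-H)\phi\diff\nu+Q\,O(\delta)\|\phi\| .
\]
Subtracting this from \eqref{eq:h} and taking $\phi=h-H$ gives $\|h-H\|=O(\delta)$. Since $Qg=\vartheta+O(\delta)$ on $\Gamma$, \eqref{eq:p} yields
\[
p=\frac1Q\int\vartheta(1-h)\diff\nu+O(\delta)=\int\theta(1-h_1)\diff\mu+O(\delta)=h_1(\Theta_0)+O(\delta).
\]
The last step is \eqref{eq:h1} with $\varphi=\theta$. As $h_1(\Theta_0)=1-F$, this is the lower bound on $p^*$.

A constant $k_F$ corresponds in (II) to a single atom of some mass $\mu_0$ at $\theta=1$. Taking $\phi=1$ in \eqref{eq:hardy} gives $\mu_0\le\kappa\ell$. Step (IV) applies with $h_1=\mu_0/(1+\mu_0)\le1-F(s,1,\ell)$, which proves the last claim.
\end{IEEEproof}

A variant of this construction works for any level of glial uptake, and it also controls the peak of the CIR.

\begin{theorem}\label{th:peak}
Fix $s\in(0,1)$ and $\Theta>1$. Over all synapses of Section II with contrast at most $\Theta$ and $\ld\ge s^2k_B$, the supremum of $\sup_t\CIR(t)$ equals $1-F(s,\Theta,1)$. For every fixed $\beta>0$, it is approached by cylinders with $k_D=k_R=0$ and receptors on an annulus, as $L/R_S\to0$ and $k_BR_S^2/D\to0$.
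\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{th:bound}. For the lower bound, fix $\Theta'\in(1,\Theta)$ and repeat step (II) with $\Theta'$ in place of $\Theta_0$ and with $\ell=1$. This time, let $\Pi_\theta$ be uniform on the post-synaptic ring $\varrho(\theta)-L<r<\varrho(\theta)$, and let $\Gamma$ be the union of these rings. Constants may now depend on $s$, $\Theta'$ and $\beta$. In particular, $\varrho(\Theta')/R_S$ is a fixed positive number.

The first term of \eqref{eq:series} is exactly $1+\beta\ln(R_S/r)$. By \eqref{eq:Gn}, $Qg=\vartheta+o(1)$ on $\Gamma$, so the contrast is eventually at most $\Theta$. The other terms have zero mean in $z$, so $\int g\diff V=\tau_0(1+\beta/2)$.

It suffices to consider axisymmetric functions. Indeed, $h$ is axisymmetric, and replacing $\phi$ by its angular root mean square preserves the integrals of $\phi^2$ in \eqref{eq:hardy} without increasing $\E(\phi)$. For such functions, the Poincar\'e and trace inequalities on the square $(\varrho(\theta)-L,\varrho(\theta))\times(0,L)$ give
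\[
\int\big(\phi-\hat\phi(\theta)\big)^2\diff\Pi_\theta\le\frac{C}{R_S}\int|\nabla\phi|^2\diff V\le C\frac{L}{R_S}\|\phi\|^2 .
\]
The same holds for $\K/Q$ with $\theta=1$. Moreover, \eqref{eq:poinc} is valid for every $\beta$ and gives $(\lambda/Q)\int\phi^2\diff V\le C\lambda\tau_0\|\phi\|^2$, where $\lambda\tau_0\to0$. Thus \eqref{eq:red} holds with some $\delta\to0$. Steps (III) and (IV) then give layouts with $\ld\ge s^2k_B$ and $p\to1-F(s,\Theta',1)$.

The mean time until a molecule is first bound or cleared is at most $\int g\diff V$. By Markov's inequality, it has bound by time $t$ with probability at least $p-t^{-1}\int g\diff V$. It then stays bound until $t$ with probability at least $1-k_Bt$. Optimizing over $t$ gives
\[
\sup_t\CIR(t)\ge p-2\sqrt{k_B\tau_0(1+\beta/2)}=p-o(1).
\]
Letting $\Theta'\to\Theta$ completes the proof.
\end{IEEEproof}

\section{Results}
We begin with the extreme case, in which almost every molecule is bound at the peak while rebinding hardly slows the decay.

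\begin{corollary}\label{cor}
For every $\epsilon\in(0,1)$ there is a cylindrical synapse with graded receptors for which $\sup_t\CIR(t)\ge1-\epsilon$ and $\ld\ge(1-\epsilon)k_B$. The infimum $\Theta_\epsilon$ of the contrast over all synapses of Section II with these two properties satisfies
\begin{equation}
\ln\Theta_\epsilon=\frac{4+o(1)}{\epsilon}\,\ln\frac1\epsilon\qquad(\epsilon\to0).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $s=\sqrt{1-\epsilon}$. By Theorems~\ref{th:bound} and~\ref{th:peak}, $F(s,\Theta,1)\le\epsilon$ is necessary, and $F(s,\Theta,1)<\epsilon$ with $\Theta>1$ is sufficient. In \eqref{eq:F1}, the factor in front of the power of $\Theta$ lies between $s^2((1+s)/2)^{1/s}$ and $1$. Hence $F\to0$ as $\Theta\to\infty$. As $\epsilon\to0$, this factor tends to $1$ uniformly in $\Theta$, and $(1-s)/(2s)\sim\epsilon/4$.
\end{IEEEproof}

Thus no speed limit of the form \eqref{eq:rule} can hold without reference to the cleft, unless its right-hand side is the trivial value $2$. The contrast needed to approach this value is, however, exponentially large. Table~\ref{tab} evaluates \eqref{eq:F1} at moderate contrast. For example, at $\ld=k_B/4$, a contrast of $10$ lowers the least possible fraction of missed molecules from the $25\%$ of \eqref{eq:rule} to about $7\%$.

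\begin{table}[h]
\caption{The limit $1-F(s,\Theta,1)$ on the peak of the CIR.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\ld/k_B$ & $\Theta=1$ & $\Theta=2$ & $\Theta=10$ & $\Theta=100$\\
\hline
$0.25$ & $0.75$ & $0.84$ & $0.93$ & $0.98$\\
\hline
$0.50$ & $0.50$ & $0.58$ & $0.70$ & $0.81$\\
\hline
$0.81$ & $0.19$ & $0.22$ & $0.29$ & $0.37$\\
\hline
\end{tabular}
\end{table}

Next, \eqref{eq:mu} and \eqref{eq:layout} show that the asymptotically optimal layout of Theorem~\ref{th:cyl} takes one of three forms:
\begin{enumerate}
\item If $c_*<1$, it consists of a uniform background, a graded halo, and a central cluster of radius $L$.
\item If $1\le c_*<\Theta_0$, the background disappears and the halo ends at the radius $\varrho(c_*)$.
\item If $c_*\ge\Theta_0$, only the central cluster remains.
\end{enumerate}

Finally, the default values of \cite{oncu} give $\Theta_0\approx1.06$ and $\tau_0\approx1.10$~ms. We drop the error terms of Theorem~\ref{th:cyl} here, so the following figures are an illustration rather than a proved inequality. Homogeneous receptors have $p\approx0.45$ and $\ld\approx0.83~\mathrm{ms}^{-1}$, and the best layout with the same $p$ is faster by less than $1\%$. To leading order, the homogeneous synapse of \cite{oncu} is therefore already close to optimal for its cleft.

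\section{Conclusion and Outlook}
We have bounded the capture probability of a linear synaptic channel by an explicit function of its decay rate, contrast and clearance time, and we have shown that graded receptors in a cylinder approach this bound. A nearly uniform exposure confines every layout to the neighborhood of the classical limit \eqref{eq:rule} or below it. A strongly graded exposure can allow nearly complete capture at nearly the intrinsic unbinding rate.

The upper bound holds without any limiting procedure, whereas the matching constructions are asymptotic and place no cap on the receptor density. The optimum under such a cap remains open, as do the extensions to saturating and multi-state receptors. Moreover, the channel memory at a finite tolerance depends on the weights of the modes as well as on $\ld$ \cite{zheng}. A sharp trade-off for that quantity would be a natural next step.

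\end{document}
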